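# Communication-Optimal Design of Discriminant Analysis Classifiers in Imbalanced Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic discriminant analysis (QDA) fits each class separately, and so suffers from an estimation noise that linear discriminant analysis (LDA) avoids by pooling. Existing corrections for imbalanced data couple the two class models through a few scalars. We determine how much information must pass between the classes to remove the noise. Two Gaussian classes in dimension $p$, with training sizes $n_0\le n_1$, share an arbitrary unknown covariance, and their means lie in a known subspace of dimension $q$. Each class is held by its own learner, and the learners exchange $k$ nats. For $q=o(p)$ and $p\ll n_0\ll pq/\log p$, we prove that the minimax error over all interactive protocols is asymptotically the Bayes error with the squared Mahalanobis distance multiplied by
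$$\frac{k}{k+k_\star},\qquad k_\star=\frac{pq}{2}\Big(\frac1{n_0}+\frac1{n_1}\Big).$$
For unrestricted means ($q=p$), the same law gives the required $k$ up to an additive term between $-k_\star$ and $k_\star/2$. Its constant is therefore sharp as the error approaches the Bayes error. One message sent at training time, followed by a comparison of two scores, attains these limits. The converse rests on a convolution theorem for interactive communication.

## I. Introduction

Discriminant analysis assigns an observation to the class whose fitted Gaussian model explains it best. Its two standard forms treat the training data differently. LDA pools the classes into one covariance estimate, whose error largely cancels when the two scores are subtracted. QDA estimates one covariance per class, and the two errors add up. In high dimension, QDA can therefore be useless on a problem for which LDA is nearly optimal.

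Elkhalil et al. [2] quantified this effect for regularized QDA (R-QDA). Yang and Cheng [3] derived dimension corrections for the unregularized rule, and Cai and Zhang [4] obtained minimax rates under sparsity. Bejaoui et al. [1] showed that imbalance makes R-QDA return the same class for almost all observations. They repaired it by adapting the regularization of one class to the other and by redesigning the bias. In their design two scalars couple the class models, whereas in LDA a whole matrix does. This suggests a quantitative question: what is the smallest error achievable for a given amount of coupling?

Earlier work does not answer it. Goldberg [5] introduced a model in which each class has its own learner, and Long, Servedio and Simon [6] constructed a problem on which such learners fail. Communication bounds for distributed classification [7], [8] and testing [9] determine at best orders of magnitude. The closest result with a sharp constant is that of Hadar, Liu, Polyanskiy and Shayevitz [10] on the mean squared error of interactive correlation estimation. Their bounds match at correlation zero and differ by a factor tending to four as the correlation tends to one. Our learners hold almost perfectly correlated statistics, and an error probability depends on more than a second moment.

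In this work we derive the trade-off between communication and error with its constant. On the constructive side, we let the learners agree on a random point near the class means and expand their scores around it. On the converse side, we show that every protocol leaves an independent Gaussian component, of known variance, in the statistic that the Bayes rule needs. The two sides coincide when $q=o(p)$. When $q=p$, they differ by a bounded multiple of $k_\star$ at every accuracy.

Section II describes the problem and the source of the noise. Section III gives the classifier and the theorems, and Section IV evaluates the formulas. The proofs are in the appendices.

*Notations.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{Tr}$ for the trace. The product $a\cdot b=a^Tb$ is bilinear, also for complex vectors. Logarithms are natural. The standard normal distribution function is $\Phi$, and $\varphi_v$ is the density of $\mathcal N(0,v)$. The symbols $O_P$ and $o_P$ denote orders in probability.

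## II. Discriminant analysis with separated classes

### A. Binary classification under a communication budget

Class $\mathcal C_i$, $i\in\{0,1\}$, has prior probability $\pi_i>0$ and distribution
$$\mathcal N(\mu_i,\Sigma),\qquad \mu_i=Q\theta_i,\quad \theta_i\in\mathbb R^q,$$
where $Q$ consists of the first $q$ columns of $I_p$. For $q=p$ this is the usual model of LDA. For $q<p$, the remaining features are centered covariates that help to cancel noise, as in [11]. Because the covariances are equal, any loss relative to LDA comes from keeping the classes apart. Our lower bounds hold a fortiori for larger models that allow unequal covariances.

Let $\mathcal P$ be the set of all $(\theta_0,\theta_1,\Sigma)$ with $\Sigma$ positive definite and
$$\big|(\mu_1-\mu_0)^T\Sigma^{-1}(\mu_1-\mu_0)-\Delta^2\big|\le(\log p)^{-1/2}.$$
On $\mathcal P$ the Bayes error tends to $\Psi(\Delta)$, where
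$$\Psi(a)=\mathbb E\min\big(\pi_0,\ \pi_1e^{aZ-a^2/2}\big),\qquad Z\sim\mathcal N(0,1).$$
For equal priors, $\Psi(a)=\Phi(-a/2)$.

Learner $i$ holds a set $\mathcal T_i$ of $n_i$ independent observations from $\mathcal C_i$. Both learners see the test observation $x$ and a shared random seed, and each may also randomize privately. In a *$k$-nat protocol* they exchange at most $k/\log2$ bits, over any number of rounds and with unlimited computation. The output is a function of the transcript and the seed.

Let $\epsilon$ be the misclassification probability, averaged over the training data, the test observation and the randomization. We study
$$\epsilon^\star(k)=\inf_{k\text{-nat protocols}}\ \sup_{\mathcal P}\ \epsilon .$$
We say that *efficiency $\eta$ is attainable* if $\limsup\epsilon^\star(k)\le\Psi(\Delta\sqrt\eta)$.

Two numbers with polynomially many digits can be compared using $O(\log p)$ bits, with vanishing error probability [12]. The model thus contains QDA with any shrinkage and any bias, provided that the quantities depending on both classes are computed from the exchanged bits.

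### B. Identification of the noise that survives bias correction

This subsection is heuristic and only motivates the design. Put
$$\frac1{\bar n}=\frac1{n_0}+\frac1{n_1},\qquad k_\star=\frac{pq}{2\bar n},$$
and take $\Sigma=I_p$. Let $H_i$ be the estimate of $\Sigma^{-1}$ made by learner $i$. The QDA statistic contains the term
$$\tfrac12(x-\mu_0)^T(H_1-H_0)(x-\mu_0).$$
Imbalance gives this term a large mean, which class-dependent corrections remove [1], [3]. Its fluctuation, of order $p/\sqrt{\bar n}$, remains.

Now suppose that both learners know a point $Qz$, which we call the *anchor*. Each can subtract from its log-likelihood the log-likelihood obtained with the same $H_i$ and the mean $Qz$. The leading noise term becomes
$$(\theta_0-z)^TQ^T(H_1-H_0)(x-\mu_0).$$
If $z$ differs from $\theta_0$ by about $s$ in each coordinate, this term has variance $s^2pq/\bar n$.

An anchor is cheap to transmit, because learner 1 already knows a point at distance $\Delta$ from $\theta_0$. The cost is the divergence between $\mathcal N(\theta_0,s^2I)$ and $\mathcal N(\theta_1,s^2I)$, namely $k=\Delta^2/(2s^2)$. The noise variance is then $\Delta^2k_\star/k$, which gives efficiency $k/(k+k_\star)$. The main difficulty is to show that no other protocol does better.

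## III. Design of the communication-optimal classifier

We let $p\to\infty$ under the following conditions.

**Assumption 1** (Data scaling). $n_0/p\to\infty$, $n_1\ge n_0$ and $q/p\to c\in[0,1]$.

**Assumption 2** (Mean scaling). $\Delta\in(0,\infty)$ and the priors are fixed.

**Assumption 3** (Communication scaling). $k_\star/\log p\to\infty$ and $k/k_\star\to\beta\in[0,\infty)$.

Assumption 1 allows any degree of imbalance and makes pooled LDA asymptotically Bayes optimal. Assumption 2 keeps the error nontrivial. Together, the assumptions give $\log p\ll k_\star\ll q$, so the learners exchange far less than one bit per coordinate of a mean vector.

Let $\hat\mu_i$ be the sample mean of $\mathcal T_i$ and $S_i=\sum_{x_l\in\mathcal T_i}(x_l-\hat\mu_i)(x_l-\hat\mu_i)^T$. Define
$$H_0=(n_0-p+q-1)S_0^{-1},\qquad H_1=(n_1-p-2)S_1^{-1},$$
$$G_i=Q^TH_iQ,\qquad \hat\theta_i=G_i^{-1}Q^TH_i\hat\mu_i .$$
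As in [1], the two classes are scaled differently in order to cancel a bias. Here the factors are chosen so that $\mathbb E\,\mathrm{Tr}[G_0^{-1}G_1]=q$.

---

**Algorithm 1:** Anchored discriminant analysis.

**Input:** constants $\gamma>0$ and $\gamma+c/2<\gamma_1<\gamma_2<\beta$. Put $\eta=\gamma/(1+\gamma)$ and $s^2=\Delta^2/(2\gamma k_\star)$.

1. Learner $i$ forms the density $f_i$ of $\mathcal N(\hat\theta_i,s^2G_i^{-1})$.
2. The seed provides a unit-rate Poisson process $(z_j,t_j)$ on $\mathbb R^q\times(0,\infty)$. Each point carries an independent uniform label of $\lceil\gamma_2k_\star/\log2\rceil$ bits.
3. Learner 0 takes as $z$ the $z_j$ that minimizes $t_j/f_0(z_j)$, and sends its label.
4. Learner 1 takes as $z$ the unique $z_j$ with this label and $t_j\le e^{\gamma_1k_\star}f_1(z_j)$. If there is no unique such point, it takes $z=0$.
5. The test observation is assigned to the class with the larger score
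$$W_i(x)=\eta\,(\hat\theta_i-z)^TQ^TH_i\Big(x-\tfrac12Q(\hat\theta_i+z)\Big)+\log\pi_i .$$
For this comparison, learner 0 sends $W_0(x)$ clipped to $[-p^2,p^2]$ and rounded to precision $1/p$. Learner 1 announces the result.

---

Steps 2–4 are the correlated sampling scheme of Braverman and Rao [13], in the Poisson form of Li and El Gamal [14]. They do not involve $x$, so they are run only once.

**Theorem 1.** *Under Assumptions 1–3, let $0<\gamma<\beta-c/2$. For large $p$, Algorithm 1 is a $k$-nat protocol. Uniformly over $\mathcal P$, its error converges to*
$$\Psi\Big(\Delta\sqrt{\tfrac{\gamma}{1+\gamma}}\Big).$$

**Proof.** See Appendix A.

The converse requires control of all protocols. The Bayes rule depends on an inner product between the mean difference and a vector determined by the covariance and the test observation. The next theorem limits what can be learned about such a product.

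**Theorem 2** (Convolution theorem for protocols). *Let learner 0 hold $X_0=(U_0,V_0)\sim\mathcal N(0,C)$ in $\mathbb R^q\times\mathbb R^q$, with $C$ positive definite. Let learner 1 hold $X_1=(U_1,V_1)$, where $X_1-X_0\sim\mathcal N(0,I_{2q})$ is independent of $X_0$. Let $\phi$ be the real-valued output of any $k$-nat protocol, and put*
$$K=2k+\mathrm{Tr}\,C^{-1},\qquad T=\frac{\sqrt K}{q}\,V_0^T(U_1-U_0).$$
*Suppose that $K\to\infty$ and $K/q\to0$. If $(\phi,T)$ converges in law, then the limit can be written as $(\phi_\infty,Y+Z)$, where $Z\sim\mathcal N(0,1)$ is independent of $(\phi_\infty,Y)$.*

**Proof.** See Appendix B.

The conclusion has the form of Hájek's convolution theorem [15], but no regularity is asked of the protocol. The proof joins the two inputs by a Brownian path. It uses Föllmer's relation between entropy and drift energy [16] and the forward–backward decomposition of Lyons and Zheng [17]. The idea of perturbing a current without changing the marginal laws also appears in thermodynamic uncertainty relations [18].

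**Theorem 3.** *Let Assumptions 1–3 hold.*

*(a) If $c<1$, then*
$$\liminf\epsilon^\star(k)\ge\Psi\Big(\Delta\sqrt{\tfrac{\beta}{\beta+1-c}}\Big).$$

*(b) If $q=p$, then*
$$\liminf\epsilon^\star(k)\ge\Psi\Big(\Delta\sqrt{\min\big\{\tfrac{\beta+1}{\beta+2},\tfrac{4\beta}{4\beta+1}\big\}}\Big).$$

**Proof.** See Appendix C.

Combining the two directions gives the main result.

**Theorem 4.** *Let Assumptions 1–3 hold.*

*(a) If $q=o(p)$, then*
$$\epsilon^\star(k)-\Psi\left(\Delta\sqrt{\frac{k}{k+\frac{pq}{2}\big(\frac1{n_0}+\frac1{n_1}\big)}}\right)\longrightarrow0 .$$

*(b) If $q=p$ and $\eta\in(0,1)$, then efficiency $\eta$ is attainable when*
$$\beta>\frac{\eta}{1-\eta}+\frac12,$$
*and is not attainable when*
$$\beta<\max\Big\{\frac{\eta}{1-\eta}-1,\ \frac{\eta}{4(1-\eta)}\Big\}.$$

**Proof.** Let $\gamma\uparrow\beta-c/2$ in Theorem 1 and compare with Theorem 3, using that $\Psi$ is continuous and strictly decreasing. When $\beta=0$, the constant classifier attains $\Psi(0)=\min(\pi_0,\pi_1)$. ∎

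**Remark 1.** For $q=p$ and equal priors, the lower and upper limits of $\epsilon^\star(k)-\Phi(-\Delta/2)$ are both
$$\frac{\Delta\,\varphi_1(\Delta/2)}{4\beta}\,\big(1+O(1/\beta)\big),\qquad\beta\to\infty .$$
This is the sharp constant for the excess error in the usual model of LDA.

**Remark 2.** In case (a), interaction brings no asymptotic gain, even when it takes place after the test observation is seen. Imbalance enters only through $1/n_0+1/n_1$. An unlimited majority class therefore halves the cost of the balanced problem, and does no more, although its learner then knows $\Sigma$ exactly.

**Remark 3.** The converse also gives information in the proportional regime of [1]. Let $q=p$, $n_0=O(p)$ and $k=o(p)$. Additional data cannot increase $\epsilon^\star$, so we may enlarge the samples until $p\ll n_0\ll p^2/(k+\log p)$. Then $\beta=0$, and $\epsilon^\star(k)\to\min(\pi_0,\pi_1)$.

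## IV. Numerical results

The table evaluates the limits of Section III for $\Delta=3$ and equal priors. The entries are values of the formulas, not simulations.

| $\beta=k/k_\star$ | 0 | 0.5 | 1 | 2 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $q=o(p)$, exact | 0.500 | 0.193 | 0.144 | 0.110 | 0.085 | 0.076 | 0.067 |
| $q=p$, lower bound | 0.500 | 0.123 | 0.110 | 0.097 | 0.082 | 0.075 | 0.067 |
| $q=p$, upper bound | 0.500 | 0.500 | 0.193 | 0.123 | 0.087 | 0.077 | 0.067 |

For example, $p=q=10^4$ and $n_0=n_1=10^6$ give $k_\star=100$. To leading order, efficiency $0.9$ then costs between about $1150$ and $1370$ bits. A covariance matrix of this size has about $5\times10^7$ distinct entries.

## V. Conclusion

We have measured the information that two separately fitted classes must exchange in order to approach the performance of LDA. The natural unit is $\frac{pq}{2}(1/n_0+1/n_1)$ nats, and a shared anchor uses the budget optimally. The result is exact at every accuracy when $q=o(p)$, and sharp at high accuracy for unrestricted means.

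Three points remain open. We have not closed the additive gap in Theorem 4(b). We have no exact constant when $n_0$ is proportional to $p$. Finally, Algorithm 1 uses the value of $\Delta$ and searches a list whose size is exponential in $k$.

## Appendix A. Proof of Theorem 1

**Reduction to identity covariance.** The points $(z_j,t_j/f_0(z_j))$ form a Poisson process with intensity $f_0(z)\,dz\,dt$. Given the data, the point chosen by learner 0 therefore has $z\sim f_0$, and its ratio $t/f_0(z)$ is standard exponential.

The joint law of the scores computed with this $z$ and of $(f_0/f_1)(z)$ is unchanged by invertible linear maps that preserve the range of $Q$. Such a map can whiten any covariance, so we take $\Sigma=I_p$. All estimates below are uniform over $\mathcal P$.

Put
$$\delta=\theta_1-\theta_0,\quad \hat\delta=\hat\theta_1-\hat\theta_0,\quad D=H_1-H_0,\quad E=G_0^{-1/2}G_1G_0^{-1/2}-I_q .$$
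Write $h=\hat\theta_0-z=sG_0^{-1/2}\xi$, where $\xi\sim\mathcal N(0,I_q)$ is independent of the data.

**Wishart estimates.** Let $\hat\Sigma_i=S_i/(n_i-1)$. Since $\|\hat\Sigma_i-I\|=O_P(\sqrt{p/n_i})$, we have
$$H_i=2I-\hat\Sigma_i+O_P(p/n_0)$$
in spectral norm. Hence $\|H_i-I\|$, $\|E\|$ and $\|\hat\theta_i-\theta_i\|$ are $o_P(1)$.

The off-diagonal entries of $\hat\Sigma_0-\hat\Sigma_1$ have variance $(1+o(1))/\bar n$. The squares of distinct entries in the upper triangle have covariance $o(\bar n^{-2})$. Chebyshev's inequality and $qp^2/n_0^2=o(k_\star)$ then give
$$\|DQ\|_F^2=(2+o_P(1))k_\star,\qquad\|E\|_F^2=(2c+o_P(1))k_\star.\tag{1}$$

The matrix $(Q^TS_i^{-1}Q)^{-1}$ is Wishart with $n_i-p+q-1$ degrees of freedom, so $\mathbb EG_0^{-1}=\mathbb EG_1=I_q$. In the decomposition
$$\mathrm{Tr}\,E=\mathrm{Tr}[(G_0^{-1}-I)G_1]+\mathrm{Tr}[G_1-I],$$
the first term is centered given $G_1$, with variance $2\|G_1\|_F^2/(n_0-p+q-1)$. The second is centered with variance $O(q/n_1)$, by the second moments of the inverse Wishart law. Thus
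$$\mathrm{Tr}\,E=o_P(1).\tag{2}$$

**Recovery of the anchor.** We have
$$\log\frac{f_0}{f_1}(z)=\frac{\xi^TE\xi-\log\det(I+E)}2+\frac{\hat\delta^TG_1h}{s^2}+\frac{\hat\delta^TG_1\hat\delta}{2s^2}.$$
The first term is $\frac14\|E\|_F^2+o_P(k_\star)$, the second is $O_P(\sqrt{k_\star})$, and the third is $(\gamma+o_P(1))k_\star$. By (1), the sum is $(\gamma+c/2+o_P(1))k_\star$. The chosen point therefore belongs to the list of learner 1 with probability tending to one.

The list has expected size $e^{\gamma_1k_\star}$. Another of its points carries the same label with probability at most $e^{(\gamma_1-\gamma_2)k_\star}\to0$.

**The decision statistic.** With $a=H_1Q\hat\delta+DQh$, direct expansion gives
$$\frac1\eta\Big(W_1-W_0-\log\frac{\pi_1}{\pi_0}\Big)=a^T(x-Q\hat\theta_0)-\frac12\hat\delta^TG_1\hat\delta+\frac{s^2}2\xi^TE\xi .$$
The last term is $o_P(1)$ by (1) and (2).

Given the data, $DQh$ is a centered Gaussian vector. Its covariance has norm $o_P(1)$ and trace $\Delta^2/\gamma+o_P(1)$. It follows that, in probability,
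$$a^TQ\delta\to\Delta^2,\qquad\|a\|^2\to\Delta^2(1+1/\gamma)=\Delta^2/\eta .$$
For $x\in\mathcal C_i$, the difference $W_1-W_0$ thus converges in law to
$$\mathcal N\Big(\log\frac{\pi_1}{\pi_0}+\big(i-\tfrac12\big)\eta\Delta^2,\ \eta\Delta^2\Big).$$
This is the law of the posterior log-odds for two known Gaussians at distance $\Delta\sqrt\eta$. The error therefore tends to $\Psi(\Delta\sqrt\eta)$.

Since $W_0=O_P(p)$, clipping and rounding do not affect the limit. The total communication is $\gamma_2k_\star+O(\log p)$, which is at most $k$ for large $p$. ∎

## Appendix B. Proof of Theorem 2

We use one result from communication complexity.

**Lemma** ([10], inequality (10), which follows from Theorems 4 and 5 there). *Let two parties hold standard Gaussian vectors $z,z'$ whose coordinate pairs are independent with correlation $r$. Let $P^r$ be the law of the transcript $\Pi$ of a randomized interactive protocol. Then $\mathrm{KL}(P^r\|P^0)\le r^2I(\Pi;z,z')$.*

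For a $k$-nat protocol, Pinsker's inequality gives $\sum_h|P^r(h)-P^0(h)|\le|r|\sqrt{2k}$. Differentiating at $r=0$ shows that, for independent $z,z'$,
$$\mathbb E\big|\mathbb E[z^T\Lambda^{1/2}z'\mid\Pi]\big|\le\sqrt{2k}\tag{3}$$
when $\Lambda=I$. The bound extends to $0\preceq\Lambda\preceq I$, because the first party may replace $z$ by $\Lambda^{1/2}z+(I-\Lambda)^{1/2}z''$ with private Gaussian noise $z''$.

**Interpolation.** We condition on the shared seed. Every estimate below is uniform over protocols, so it can be averaged over the seed afterwards.

At each node of the protocol, the speaker sends 1 with a probability that depends on its input. By approximation in $L^1$ for each $q$, we may assume that these functions are smooth, take values in $(0,1)$, and are constant outside a compact set. This changes the joint law of the inputs and the transcript by $o(1)$ in total variation. Collecting the factors of each learner gives
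$$\mathbb P(\Pi=h\mid X_0,X_1)=f^h(X_0)\,g^h(X_1).$$

Join $X_0$ to $X_1$ by an independent Brownian bridge. Then $X_t=(U_t,V_t)$ is a Brownian motion whose density $\rho_t$ is that of $\mathcal N(0,C+tI)$. Define
$$f_t^h(x)=\mathbb E[f^h(X_0)\mid X_t=x],\qquad g_t^h(x)=\mathbb E[g^h(X_1)\mid X_t=x],$$
and write $f_t,g_t$ when $h=\Pi$. Their logarithms have bounded spatial derivatives. From now on, functions are evaluated at $X_t$.

Doob's transform, applied in each direction of time, shows that given $\Pi$,
$$dX_t=\nabla\log g_t\,dt+dB_t=-\nabla\log(\rho_tf_t)\,dt+d\bar B_t.\tag{4}$$
Here $B$ is a Brownian motion for the filtration $\sigma(\Pi,X_r:r\le t)$. Likewise, $\bar B_1-\bar B_{1-t}$ is a Brownian motion for $\sigma(\Pi,X_r:r\ge1-t)$.

With $J(u,v)=(v,-u)$, define
$$w_t=K^{-1/2}J^T\nabla\log(\rho_tf_tg_t),\qquad M_t=\int_0^tw_r\cdot dB_r,\qquad A_t=\frac{\sqrt K}q\int_0^tV_r\cdot dU_r .$$
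We have $\mathbb E(A_1-T)^2=K/(2q)\to0$. The variable $Z$ will be built from $M_1$.

**Step 1: the quadratic variation of $M$.** We show that
$$\langle M\rangle_1\le1+O_P(K^{-1/2}),\qquad\mathbb E\langle M\rangle_1=O(1).\tag{5}$$

Let $k_i(h)$ be $\log2$ times the number of bits sent by learner $i$ in transcript $h$. If learner 1 is replaced by fair coins, the transcript probabilities still sum to one. Hence $\sum_hf^h(X_0)e^{-k_1(h)}=1$.

Since $\mathbb P(\Pi=h\mid X_0)=f^h(X_0)g_0^h(X_0)$, the variable $\xi=-\log g_0(X_0)-k_1(\Pi)$ satisfies $\mathbb Ee^\xi=1$. Itô's formula and $g_1\le1$ give
$$\frac12\int_0^1\|\nabla\log g_t\|^2dt+\int_0^1\nabla\log g_t\cdot dB_t=\log\frac{g_1(X_1)}{g_0(X_0)}\le k_1(\Pi)+\xi .$$
Taking expectations bounds the mean of $\int_0^1\|\nabla\log g_t\|^2dt$ by $2k$. The stochastic integral is therefore $O_P(\sqrt K)$, and
$$\int_0^1\|\nabla\log g_t\|^2dt\le2k_1(\Pi)+O_P(\sqrt K).$$
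The same argument in reversed time gives this bound for $f_t$, with $k_0(\Pi)$ in place of $k_1(\Pi)$.

The variable $\|\nabla\log\rho_t\|^2=\|(C+tI)^{-1}X_t\|^2$ has mean at most $\mathrm{Tr}\,C^{-1}$ and standard deviation at most $\sqrt{2K/t}$. As $k_0+k_1\le k$, the three squared norms together integrate to at most $K+O_P(\sqrt K)$, with mean $O(K)$.

It remains to bound the cross terms. Let $\Lambda=C(C+tI)^{-1}$. Given $X_t$,
$$X_0=\Lambda X_t+\sqrt t\,\Lambda^{1/2}z,\qquad X_1=X_t+\sqrt{1-t}\,z',$$
with $z,z'$ independent and standard Gaussian. By the product form of the transcript probabilities, they remain independent given $(X_t,\Pi)$. Gaussian integration by parts gives
$$\nabla\log f_t=\frac{\Lambda^{1/2}\,\mathbb E[z\mid X_t,\Pi]}{\sqrt t},\qquad\nabla\log g_t=\frac{\mathbb E[z'\mid X_t,\Pi]}{\sqrt{1-t}} .$$
By (3), applied given $X_t$, the inner product of these two vectors has $L^1$ norm at most $\sqrt{2k/(t(1-t))}$. By Jensen's inequality, their inner products with $\nabla\log\rho_t$ have $L^1$ norms at most $\sqrt{K/t}$ and $\sqrt{K/(1-t)}$. All three bounds are integrable in $t$, which proves (5).

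**Step 2: an integration by parts along the path.** In the rest of this appendix, $i=\sqrt{-1}$. Fix real $\lambda,\nu,\omega$ and set
$$\Theta_t=\lambda A_t+\nu M_t+\omega\langle M\rangle_t,\qquad \mathcal D=\Big(\nabla_u+i\lambda\frac{\sqrt K}{q}\,v,\ \nabla_v\Big).$$
Let $\zeta_t(x)$ be a complex vector field, possibly depending on $\Pi$. We assume that it is smooth for $t<1$, with spatial derivatives continuous up to $t=1$. We also assume that $\|\zeta\|_*^2=\mathbb E\int_0^1\|\zeta_t\|^2dt$ is finite.

Consider Riemann sums of $e^{i\Theta_t}\zeta_t$ against the increments of $X$. By (4), the sums that use left endpoints converge in probability to
$$\int_0^1e^{i\Theta_t}\zeta_t\cdot\nabla\log g_t\,dt+I,$$
where $I$ is an Itô integral with $\mathbb E|I|^2=\|\zeta\|_*^2$.

For the right endpoints, factor out $e^{i\Theta_1}$. The remaining integrand $e^{-i(\Theta_1-\Theta_t)}\zeta_t$ depends only on $\Pi$ and the path after time $t$. These sums therefore converge to
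$$-\int_0^1e^{i\Theta_t}\zeta_t\cdot\nabla\log(\rho_tf_t)\,dt+e^{i\Theta_1}\bar I,$$
where $\bar I$ is a backward Itô integral with $\mathbb E|\bar I|^2=\|\zeta\|_*^2$.

The right sums minus the left sums converge to the quadratic covariation, which is
$$\int_0^1e^{i\Theta_t}\big(\mathcal D\cdot\zeta_t+i\nu\,w_t\cdot\zeta_t\big)dt .$$
Equating the two expressions and applying the Cauchy–Schwarz inequality gives
$$\mathbb E\left|\int_0^1e^{i\Theta_t}\big\{\zeta_t\cdot\nabla\log(\rho_tf_tg_t)+\mathcal D\cdot\zeta_t\big\}dt\right|\le\Big(2+|\nu|\sqrt{\mathbb E\langle M\rangle_1}\Big)\|\zeta\|_*.\tag{6}$$

We now choose the field. Let
$$F_t(x)=\mathbb E\big[e^{i\lambda(A_1-A_t)}\mid X_t=x,\Pi\big].$$
The product $g_t(x)F_t(x)$ is an expectation of $g_1(X_1)e^{i\lambda(A_1-A_t)}$ over an unconditioned Brownian motion started at $x$. By Brownian scaling and differentiation under the expectation, $F$ is smooth for $t<1$, with spatial derivatives continuous up to $t=1$.

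The process $N_t=e^{i\lambda A_t}F_t$ is a martingale bounded by one, and $dN_t=e^{i\lambda A_t}\mathcal DF_t\cdot dB_t$. Hence $\|\mathcal DF\|_*\le1$.

The two components of $\mathcal D$ do not commute, and a direct computation gives
$$\mathcal D\cdot J\mathcal DF=-i\lambda\sqrt K\,F .$$
Apply (6) to $\zeta_t=e^{\lambda\nu t}J\mathcal DF_t$ and divide by $\sqrt K$. Uniformly in $\omega$, we obtain
$$\mathbb E\left|\int_0^1e^{\lambda\nu t+i\Theta_t}\big(w_t\cdot\mathcal DF_t-i\lambda F_t\big)dt\right|=O(K^{-1/2}).\tag{7}$$

**Step 3: the characteristic function.** Choose a smooth, compactly supported $\chi$ with $\chi(r)=e^{\nu^2(r-1)/2}$ on $[0,2]$. By Itô's formula, the process
$$R_t=e^{\lambda\nu t}\,\chi(\langle M\rangle_t)\,e^{i\nu M_t}N_t$$
is a martingale plus the time integral of
$$e^{\lambda\nu t+i\lambda A_t+i\nu M_t}\Big\{i\nu\,\chi(\langle M\rangle_t)\big(w_t\cdot\mathcal DF_t-i\lambda F_t\big)+\big(\chi'-\tfrac{\nu^2}2\chi\big)(\langle M\rangle_t)\,\|w_t\|^2F_t\Big\}.$$
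Write $\chi(r)=\int\hat\chi(\omega)e^{i\omega r}d\omega$ with $\hat\chi$ integrable. By (7), the integral of the first term is $O(K^{-1/2})$ in $L^1$. The integral of the second is bounded by a constant times $\mathbf 1\{\langle M\rangle_1>2\}$, so it tends to zero in $L^1$ by (5). Therefore
$$\mathbb E[\psi(\phi)(R_1-R_0)]\to0$$
for every bounded measurable $\psi$.

Let $Z=M_1+\sqrt{(1-\langle M\rangle_1)_+}\,Z'$, where $Z'$ is an independent standard normal variable. By (5), averaging $e^{i\nu Z}$ over $Z'$ gives $e^{i\nu M_1}\chi(\langle M\rangle_1)+o_P(1)$. Since $\chi(0)=e^{-\nu^2/2}$ and $A_1-T=o_P(1)$, we conclude that
$$\mathbb E\big[\psi(\phi)e^{i\lambda T+i\nu Z}\big]=e^{-\lambda\nu-\nu^2/2}\,\mathbb E\big[\psi(\phi)e^{i\lambda T}\big]+o(1).$$

The sequence $Z$ is tight, so $(\phi,T,Z)$ converges in law along a subsequence. In the limit, put $Y=T-Z$ and replace $\nu$ by $\nu-\lambda$. For bounded continuous $\psi$,
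$$\mathbb E\big[\psi(\phi_\infty)e^{i\lambda Y+i\nu Z}\big]=e^{-\nu^2/2}\cdot e^{\lambda^2/2}\,\mathbb E\big[\psi(\phi_\infty)e^{i\lambda T}\big].$$
The right side depends on $\nu$ only through $e^{-\nu^2/2}$. Thus $Z$ is standard normal and independent of $(\phi_\infty,Y)$. ∎

## Appendix C. Proof of Theorem 3

Let $\phi\in\{0,1\}$ be the decision, and let $\mu=\mu_1-\mu_0$. We use priors under which $\mu^T\Sigma^{-1}\mu=\Delta^2+O_P(q^{-1/2})$, so that $\mathcal P$ has probability tending to one. After a change of measure for the test observation, the error averaged over the prior is
$$\mathbb E\Big[\pi_0\phi+\pi_1(1-\phi)\,e^{L-\mu^T\Sigma^{-1}\mu/2}\Big],\qquad L=\mu^T\Sigma^{-1}(x-\mu_0),\tag{8}$$
where $x$ is drawn from $\mathcal C_0$. It suffices to bound (8) from below, and we may pass to subsequences.

Giving the learners extra information can only help them. We condition on all variables given to both, restricted to events of probability tending to one on which the stated approximations hold. This is allowed because the integrand in (8) is nonnegative. Changes of law that are $o(1)$ in total variation are also allowed: truncate the exponential, and remove the truncation at the end.

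Put $\tau^2=\Delta^2/q$ and $s_0^2=k_\star^{-1/2}$.

### A. Proof of part (a)

**The prior.** Write an observation of class $i$ as $(y,u)\in\mathbb R^q\times\mathbb R^{p-q}$, with
$$y=\theta_i+Ru+e,$$
where $u$ and $e$ are independent standard Gaussian vectors. Draw independently $\theta_0\sim\mathcal N(0,s_0^2I)$, $\delta=\theta_1-\theta_0\sim\mathcal N(0,\tau^2I)$, and the entries of $R$ from $\mathcal N(0,p)$. Then $\mu^T\Sigma^{-1}\mu=\|\delta\|^2$. From now on $y,u,e$ refer to the test observation, so that $L=e^T\delta$.

**What the learners hold.** Give both learners the covariates $u_l$ of all training observations and the restriction of $R$ to $u^\perp$. Give $\theta_i$ to learner $i$. The only part of $R$ that remains unknown is $b=Ru$.

Apart from independent residuals, $\mathcal T_i$ is then equivalent to the least squares estimate $b+\sigma_i\zeta_i$. Here $\zeta_i$ is standard Gaussian and
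$$\sigma_i^2=\frac{\|u\|^4}{\sum_{l\in\mathcal T_i}(u^Tu_l)^2}=(1+o_P(1))\,\frac{p-q}{n_i}.$$
Subtracting this estimate from $y$, learner $i$ holds $\theta_i$ and
$$r_i=\theta_0+e-\sigma_i\zeta_i .$$
We have $b\sim\mathcal N(0,p\|u\|^2I)$ and $\|\theta_0+e\|^2=O_P(q)$. Up to $o(1)$ in total variation, $y=b+\theta_0+e$ is therefore independent of $(\theta_0,\delta,e,\zeta_0,\zeta_1)$. We treat it as part of the seed.

**Application of Theorem 2.** Put
$$\tilde e=\frac{r_0-\theta_0}{1+\sigma_0^2},\qquad\sigma^2=\frac{\sigma_0^2}{1+\sigma_0^2}+\sigma_1^2,$$
$$X_0=\Big(\frac{\theta_0}\tau,\frac{\theta_0+\tilde e}\sigma\Big),\qquad X_1=\Big(\frac{\theta_1}\tau,\frac{r_1}\sigma\Big).$$
Each $X_i$ is an invertible function of $(\theta_i,r_i)$. Since $\tilde e=\mathbb E[e\mid\theta_0,r_0]$, the increment $X_1-X_0$ is standard Gaussian and independent of $X_0$. The covariance $C$ of $X_0$ satisfies
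$$\mathrm{Tr}\,C^{-1}=q\Big[\frac{\tau^2}{s_0^2}+(1+\sigma_0^2)(\sigma^2+\tau^2)\Big]=2k_\star(1-c+o(1)).$$
Thus $K=2k_\star(\beta+1-c+o(1))$, and Theorem 2 applies.

The variance of $(\theta_0+\tilde e-e)^T\delta$ is at most $\Delta^2(s_0^2+\sigma_0^2)\to0$. Consequently
$$L=\sqrt v\,T+o_P(1),\qquad v=\lim\frac{\tau^2\sigma^2q^2}{K}=\frac{\Delta^2(1-c)}{\beta+1-c}.$$
Moreover, $L$ converges in law to $\mathcal N(0,\Delta^2)$. Along a subsequence, $(\phi,L)$ therefore converges to $(\phi_\infty,\sqrt v\,Y+\sqrt v\,Z)$. Dividing characteristic functions shows that $\sqrt v\,Y\sim\mathcal N(0,\Delta^2-v)$.

Apply Fatou's lemma to (8) and integrate out $Z$. The lower limit is at least
$$\mathbb E\Big[\pi_0\phi_\infty+\pi_1(1-\phi_\infty)\,e^{\sqrt vY-(\Delta^2-v)/2}\Big]\ge\Psi\big(\sqrt{\Delta^2-v}\big).$$
Since $\Delta^2-v=\Delta^2\beta/(\beta+1-c)$, this proves (a).

### B. Proof of part (b)

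Restricting the means to the first $\lfloor p/2\rfloor$ coordinates replaces $(\beta,c)$ by $(2\beta,1/2)$. Part (a) then gives the bound with $4\beta/(4\beta+1)$. It remains to prove the bound with $(\beta+1)/(\beta+2)$.

**The prior.** Fix $\varepsilon>0$ and let $m=\lceil(1+\varepsilon)p\rceil$. Draw $\Sigma^{-1}$ from the Wishart law $\mathcal W_p(m,I)$. Given $\Sigma$, draw independently $\mu_0\sim\mathcal N(0,s_0^2\Sigma)$ and $\mu\sim\mathcal N(0,\tau^2\Sigma)$. Then $L=\mu^T\Sigma^{-1}x+o_P(1)$.

Condition on $x$ and rotate it onto the first axis. With $\bar s^2=s_0^2/(1+s_0^2)$, conjugacy gives
$$\Sigma^{-1}\sim\mathcal W_p\Big(m+1,\big(I+\tfrac{xx^T}{1+s_0^2}\big)^{-1}\Big),\qquad\mu_0\mid\Sigma\sim\mathcal N(\bar s^2x,\bar s^2\Sigma).$$
Let $\Lambda$ be the block of $\Sigma$ for the last $p-1$ coordinates. Let $\omega^2$ be the conditional variance of the first coordin given the others. By the standard partition of a Wishart matrix, $\Lambda^{-1}\sim\mathcal W_{p-1}(m,I)$. Given $(\Lambda,\omega)$, the regression vector of the first coordinate on the others is $\mathcal N(0,\omega^2I)$.

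With probability tending to one, the eigenvalues of $p\Lambda$ lie between two positive constants that depend on $\varepsilon$. Also, $\mathrm{Tr}\,\Lambda^{-1}=(1+\varepsilon+o_P(1))p^2$.

Give $(\Lambda,\omega)$ to both learners and apply the map $\mathrm{diag}(\omega^{-1},\Lambda^{-1/2})$ to all observations. The test observation becomes $(r,0)$, where $r^2=x^T\Sigma^{-1}x=(1+o_P(1))p$. An observation of class $i$ becomes
$$\big(\alpha_i+b^Tu+e,\ \vartheta_i+u\big),$$
with $u\in\mathbb R^{p-1}$ and $e\in\mathbb R$ standard Gaussian. The parameters satisfy
$$b\sim\mathcal N(0,\Lambda),\qquad\vartheta_0\sim\mathcal N(0,\bar s^2I),\qquad\delta=\vartheta_1-\vartheta_0\sim\mathcal N(0,\tau^2I),$$
$$\alpha_0=\bar s^2r+b^T\vartheta_0+\bar sN,\qquad\alpha_1-\alpha_0=b^T\delta+\tau N'.$$
Here $N,N'$ are standard normal, and $b,\vartheta_0,\delta,N,N'$ are independent. In these variables, $L=r\tau N'+o_P(1)$.

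**What the learners hold.** Give $(\alpha_i,\vartheta_i)$ to learner $i$, and give the training vectors $u_l$ to both. With probability tending to one,
$$\sum_{l\in\mathcal T_i}u_lu_l^T\preceq\sigma_i^{-2}I,\qquad\sigma_i=(\sqrt{n_i}+2\sqrt p)^{-1}.$$
We may therefore give learner $i$ the vector $b_i=b+\sigma_i\zeta_i$, with $\zeta_i$ standard Gaussian. By adding private noise, it can regenerate the least squares estimate of $b$, and then its whole sample.

Put
$$\tilde b=\Lambda(\Lambda+\sigma_0^2I)^{-1}b_0,\qquad\Gamma=\sigma_0^2\Lambda(\Lambda+\sigma_0^2I)^{-1}+\sigma_1^2I .$$
These are the conditional mean and covariance of $b_1$ given $b_0$, and $\|\bar n\Gamma-I\|\to0$. The vectors
$$X_0=(\vartheta_0/\tau,\ \Gamma^{-1/2}\tilde b),\qquad X_1=(\vartheta_1/\tau,\ \Gamma^{-1/2}b_1)$$
have the law required in Theorem 2, with $p-1$ in place of $q$, and
$$\mathrm{Tr}\,C^{-1}=\frac{(p-1)\tau^2}{\bar s^2}+(1+o(1))\frac{\mathrm{Tr}\,\Lambda^{-1}}{\bar n}=2k_\star(1+\varepsilon+o(1)).$$
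We will use that theorem with a budget of $k+O(\log p)$ nats, so that $K=2k_\star(\beta+1+\varepsilon+o(1))$.

We have $\|b\|=O_P(1)$ and $\|b-(\bar n\Gamma)^{-1/2}\tilde b\|=o_P(1)$, and $\delta$ is independent of both vectors. Hence $T$ is tight and
$$r\,b^T\delta=\sqrt v\,T+o_P(1),\qquad v=\frac{\Delta^2}{\beta+1+\varepsilon}.$$

**The two remaining scalars.** Replacing $b$ by $b_0$ in the formula for $\alpha_0$ shifts it by $O_P(\bar s\sqrt{p/n_0})=o_P(\bar s)$. Because of the independent term $\bar sN$, this changes the joint law by $o(1)$ in total variation. Learner 0 can then generate $\alpha_0$ by itself.

Let it send $\tilde\alpha_0$, the value of $\alpha_0$ clipped to $[-p,p]$ and rounded to precision $1/p$. This takes $O(\log p)$ bits. Give both learners
$$S=r(\alpha_1-\tilde\alpha_0),$$
from which learner 1 recovers $\alpha_1$. The decision now has the form $\phi_S$, where for each fixed real $t$, $\phi_t$ is the output of a protocol on $(X_0,X_1)$ with $k+O(\log p)$ nats.

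Given all the underlying variables except $N'$, the variable $S$ is Gaussian with mean $\sqrt vT+o_P(1)$ and variance $\Delta^2+o(1)$. Up to $o(1)$ in total variation, we may take its conditional law to be $\mathcal N(\sqrt vT,\Delta^2)$. We also have $L=S-\sqrt vT+o_P(1)$. Therefore (8) is at least
$$\int\mathbb E\Big[\pi_0\phi_t\,\varphi_{\Delta^2}(t-\sqrt vT)+\pi_1(1-\phi_t)\,\varphi_{\Delta^2}(t-\sqrt vT-\Delta^2)\Big]dt-o(1).$$

**Conclusion.** Pass to a subsequence along which $T$ converges in law. For each fixed $t$, apply Theorem 2 to every subsequential limit of $(\phi_t,T)$. The law of $Y$ is the same in all these limits, since it is determined by the limit law of $T$. Integrating out $Z$ shows that the lower limit of the integrand is at least
$$\mathbb E\min\Big\{\pi_0\,\varphi_{\Delta^2+v}(t-\sqrt vY),\ \pi_1\,\varphi_{\Delta^2+v}(t-\sqrt vY-\Delta^2)\Big\}.$$
By Fatou's lemma and Fubini's theorem,
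$$\liminf\epsilon^\star(k)\ge\Psi\Big(\frac{\Delta^2}{\sqrt{\Delta^2+v}}\Big)=\Psi\Big(\Delta\sqrt{\tfrac{\beta+1+\varepsilon}{\beta+2+\varepsilon}}\Big).$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎
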